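# A Rigidity Theorem for Target-Preserving Data Augmentations in Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feigin, Fleissner and Ghoshdastidar showed that a kernel model can be made to learn any target $f^*$ in the span of its training data, by augmenting with a projection in feature space. For the Gaussian kernel, this projection typically corresponds to no transformation of the inputs. We ask what is learned from ordinary views, that is, from small moves of the input that leave $f^*$ unchanged. Such views cannot distinguish $f^*$ from $g\circ f^*$, so one expects recovery only up to a nonlinear map $g$. We prove that this ambiguity does not occur. For generic data, and outside one explicit family of targets, every function of $f^*$ in the Gaussian RKHS is linear in $f^*$. For generic targets, arbitrarily small views of the finite training set make VICReg and the Spectral Contrastive Loss recover $f^*$ exactly on the whole input space. At the population level, one arbitrarily small transformation that preserves the data distribution suffices. It works precisely when the learner's bandwidth, divided by that of the target, lies in $[1,\sqrt2)$.

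## 1 Introduction

Joint embedding methods for self-supervised learning (SSL) train an encoder to agree on different views of an input, with a penalty that prevents collapse. The views are meant to change the input while keeping its meaning. Most of the theory takes them as given and describes the resulting representation.

Feigin et al. (2024) study the inverse problem. Given a target $f^*$ in a reproducing kernel Hilbert space (RKHS), they construct an augmentation under which every least norm minimizer equals $f^*$ up to an affine map. For VICReg (Bardes et al., 2022) and the Spectral Contrastive Loss (SCL; HaoChen et al., 2021), it is the orthogonal projection $T_{\mathcal H}$ onto the span of the coordinates of $f^*$. They conclude that augmentations can work as projections rather than views, and need not resemble the data.

Their guarantee is stated in feature space. Gaussian features have norm one, and a projection shortens every vector outside its range, so the projected features are generally not features of any input. The guarantee does not cover the approximate pre-images used in their place.

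One property of $T_{\mathcal H}$ is easy to reproduce in input space: it does not change the value of $f^*$. This suggests our question. *If an augmentation only moves points along the level sets of $f^*$, what is learned?* It seems that this cannot be enough, since $g\circ f^*$ has the same level sets for every injective $g$. For the Gaussian kernel it is enough, because the nonlinear alternatives lie outside the RKHS.

**Contributions.** We work with the targets and losses of Feigin et al. (2024) and with the Gaussian kernel of their experiments.

- For generic data, we find all functions of $f^*$ in a Gaussian RKHS of any bandwidth. They are the polynomials in $f^*$ without constant term, below an explicit degree. We identify exactly which targets are exceptions (Theorem 4.1).
- For generic targets, we obtain their recovery guarantee on the whole input space from arbitrarily small views of the training points (Theorem 4.3). Finitely many unshared views achieve this for VICReg only if the target consists of kernel principal components (Proposition 4.5).
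- We construct one distribution-preserving augmentation under which *every* population minimizer is equivalent to $f^*$, and find the exact range of bandwidths for which it works (Theorem 4.6). This also gives uniqueness for radial basis function networks of finite width with trainable centers.

## 2 Related Work

**Kernel Methods and SSL.** Kiani et al. (2022), Balestriero and LeCun (2022) and Cabannes et al. (2023) describe what kernel models learn from given augmentations. Saunshi et al. (2022) and HaoChen and Ma (2023) show that the function class can decide what the augmentations leave open. Our results are an exact instance of that principle. The closest work is Feigin et al. (2024), whose problem formulation we adopt. We know of no earlier proof that input-space augmentations recover their targets away from the training data.

**Identifiability.** Von Kügelgen et al. (2021) show that content-preserving views identify the content up to an invertible nonlinear map. Linear identifiability is usually derived from assumptions on the law of the latent variables and on how they change between views (Zimmermann et al., 2021; Mikulasch and Zenke, 2026; Nicollier et al., 2026). Here the target does not change between views, and its law has no prescribed form.

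**The Gaussian RKHS.** Its description by entire functions, and the question of which Gaussians it contains, are treated by Steinwart et al. (2006) and Minh (2010). Using growth to restrict compositions of entire functions goes back to Pólya (1926). In our problem the outer function need not be entire, and on a finite training set it is defined at only finitely many points.

We borrow four further ideas:

- directions at infinity of varieties, and their binomial initial systems (Bergman, 1971; Huber and Sturmfels, 1995);
- assembling a variety from linear pieces at infinity (Mikhalkin, 2004);
- the homotopy method of Moser (1965);
- the polynomial behavior of smooth kernels on small clusters (Barthelmé and Usevich, 2021).

## 3 Preliminaries

### 3.1 Problem Statement and Approach

**Kernels and Function Class.** Let $\mathcal H_\tau$ be the RKHS of $\kappa_\tau(x,x')=\exp(-\|x-x'\|^2/2\tau^2)$ on $\mathbb R^m$. We scale the inputs so that the target has bandwidth one, and write $\kappa=\kappa_1$, $\mathcal H=\mathcal H_1$ and $\phi(x)=\kappa(\cdot,x)$. An encoder is an element $f\in\mathcal H_\tau^d$, with $\|f\|^2=\sum_k\|f_k\|^2$. A *least norm minimizer* is a global minimizer of the loss whose norm is smallest.

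**Problem Statement.** Fix $x_1,\dots,x_n\in\mathbb R^m$ and $d<\min(n,m)$. Put $\Phi=[\phi(x_1),\dots,\phi(x_n)]$ and $K=\Phi^\top\Phi$. The target and the projection of Feigin et al. (2024) are
$$f^*=C\Phi^\top=\sum_{j=1}^n c_j\,\kappa(\cdot,x_j),\qquad T_{\mathcal H}=\Phi C^\top(CKC^\top)^{-1}C\Phi^\top ,$$
where $C=[c_1,\dots,c_n]\in\mathbb R^{d\times n}$ has rank $d$. The target values on the data are $F=CK$. We call $f$ *equivalent* to $f^*$ if $f=Af^*+b$ on all of $\mathbb R^m$ with $A$ invertible. We seek random maps $T:\mathbb R^m\to\mathbb R^m$, close to the identity, that force this equivalence.

**Assumptions.** The first condition holds almost surely for data drawn independently from a density. It implies that any $m+1$ or fewer data points are affinely independent.

**Condition 3.1.** For every forest on $\{1,\dots,n\}$ with at most $m$ edges, the vectors $x_j-x_l$ along its edges are linearly independent.

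**Condition 3.2.** No $\kappa(\cdot,x_j)$ is a linear combination of the coordinates of $f^*$. Equivalently, $\ker C$ contains a vector with no zero entry.

Gaussians with distinct centers are linearly independent. Condition 3.2 therefore says exactly that $\|T_{\mathcal H}\phi(x)\|<1$ for all $x$, so that no projected point has a pre-image.

Call a point *regular* if the Jacobian $Df^*$ has rank $d$ there. Call a regular point $y\in\mathbb R^m$ *admissible* if any $d$ of the vectors $c_1,\dots,c_n,f^*(y)$ are linearly independent.

**Condition 3.3.** Every $x_j$ is admissible, and $\operatorname{cov}(F)$ has rank $d$.

Condition 3.3 implies Condition 3.2. Under Condition 3.1, it holds for all target values $F$ outside a proper algebraic subset of $\mathbb R^{d\times n}$ (Appendix A).

### 3.2 Non-Contrastive and Contrastive Loss Functions

Draw $T_j,T_j'$ independently from a distribution $\mathcal T$ of maps. Let $Z,Z'$ have columns $z_j=f(T_jx_j)$ and $z_j'=f(T_j'x_j)$. Following Feigin et al. (2024), the losses are the expectations of
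$$L_{\rm VIC}=\tfrac\lambda n\|Z-Z'\|_F^2+\sum_{Y\in(Z,Z')}\Big[\tfrac\mu d\sum_k(1-\operatorname{cov}(Y)_{kk})^2+\tfrac\nu d\sum_{k\ne k'}\operatorname{cov}(Y)_{kk'}^2\Big],$$
$$L_{\rm SCL}=-\tfrac2n\sum_j z_j^\top z_j'+\tfrac1{n^2}\sum_{j\ne l}(z_j^\top z_l')^2+\tfrac1{2n^2}\sum_j(\|z_j\|^4+\|z_j'\|^4),$$
with $\lambda,\mu,\nu>0$. Population VICReg replaces sample moments by expectations. Population SCL is $\mathbb E\|z-z'\|^2+\|\mathbb Ezz^\top-I\|_F^2-d$, a rearrangement of the loss of HaoChen et al. (2021).

We treat both losses together. The *moment matrix* is the covariance for VICReg and the uncentered second moment for SCL. A representation is *white* if this matrix is $I$. If $W$ is the inverse square root of the moment matrix of $f^*$, the white linear images of $f^*$ are
$$\mathcal F^*=\{QWf^*:Q\in O(d)\}.$$
They all have the same norm. The *views* of $x_j$ are the points in the support of the law of $Tx_j$.

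**Lemma 3.4.** *We have $L_{\rm VIC}\ge0$ and $L_{\rm SCL}\ge-d$. Suppose each $x_j$ is one of its own views. Then the expected loss of a continuous $f$ attains the bound if and only if $f$ is white on the data and constant on the views of each $x_j$.*

## 4 Main Results

All proofs are in the appendix. Let $\mathcal I_\tau$ be the space of $h\in\mathcal H_\tau$ for which $\nabla h,\nabla f_1^*,\dots,\nabla f_d^*$ are linearly dependent at every point. By analyticity, it contains every $h\in\mathcal H_\tau$ that has the form $g\circ f^*$ on some open set of regular points, with no assumption on $g$.

**Theorem 4.1 (Rigidity).** *Assume Condition 3.1. If Condition 3.2 holds, then for every $\tau>0$,*
$$\mathcal I_\tau=\{p\circ f^*:\ p\text{ a polynomial},\ p(0)=0,\ \deg p<2/\tau^2\}.$$
*In particular, $T_{\mathcal H}$ is the orthogonal projection onto $\mathcal I_1$. If Condition 3.2 fails, then $\mathcal I_\tau$ is infinite-dimensional for every $\tau$.*

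This theorem uses a continuum of level sets. A training set offers only $n$ small pieces of level sets, and there is no visible reason why an encoder cannot take an arbitrary value on each. Our second theorem shows that it cannot.

**Definition 4.2 (Level Set Augmentations).** $\mathcal T$ is a *level set augmentation* if, for each $j$, the views of $x_j$ form a neighborhood of $x_j$ within the set $\{x:f^*(x)=f^*(x_j)\}$.

The neighborhoods may be arbitrarily small, and the probabilities on them play no role.

**Theorem 4.3 (Exact Recovery from Small Views).** *Let $d+3\le\min(n,m)$ and assume Conditions 3.1 and 3.3. For any level set augmentation, and for both VICReg and SCL over $\mathcal H^d$:*

*(a) every minimizer agrees on the data with an element of $\mathcal F^*$;*

*(b) the set of least norm minimizers is exactly $\mathcal F^*$;*

*(c) the orthogonal projection onto the functions that are constant on the views of each data point maps $\phi(x_j)$ to $T_{\mathcal H}\phi(x_j)$.*

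The mechanism is visible only over $\mathbb C^m$. There $f^*$ has zeros with imaginary part of size $t\to\infty$, near which its derivative has size about $e^{t^2/2}$. All $n$ complex level sets pass through a transversal disc of diameter about $e^{-t^2/2}$ at such a zero, arranged as a linear copy of their values. A function in $\mathcal H$ has second derivative $o(e^{t^2})$ on the disc, so it is affine there up to $o(1)$. The main work is to prove that the complex level sets are irreducible, so that constancy near $x_j$ propagates to the disc.

If recovery is needed only on the data, both genericity conditions can be dropped.

**Corollary 4.4 (General Representations).** *Let $d+3\le m$ and $\delta>0$. Take finitely many distinct points and any target values in $\mathbb R^d$ with full-rank covariance. There is a distribution of diffeomorphisms, each moving no point by more than $\delta$, under which every minimizer of VICReg or SCL over $\mathcal H^d$ reproduces these values up to an invertible affine map.*

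Theorem 4.3 uses infinitely many views per point. This is unavoidable for small augmentations.

**Proposition 4.5 (Finitely Many Views).** *Suppose each $x_j$ has finitely many views, including itself, and no two data points share a view. If a least norm minimizer of VICReg over $\mathcal H^d$ is equivalent to $f^*$, then the span of $f_1^*,\dots,f_d^*$ is spanned by eigenvectors of the covariance operator of $\phi(x_1),\dots,\phi(x_n)$.*

With fresh data, however, one transformation is enough. In the next theorem the $x_j$ serve only to define $f^*$, and $W$ is computed under $\mathcal D$.

**Theorem 4.6 (One Distribution-Preserving Augmentation).** *Let $d+2\le m$ and $\delta>0$, and assume Conditions 3.1 and 3.2. Let the probability distribution $\mathcal D$ have a smooth positive density on some nonempty open set $U$. There is a smooth diffeomorphism $T$ that preserves both $\mathcal D$ and $f^*$, is the identity outside $U$, and moves no point by more than $\delta$, such that the following hold for $\mathcal T$ uniform on $\{\mathrm{id},T\}$ and for both losses.*

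*(a) If $1\le\tau<\sqrt2$, the set of all population minimizers over $\mathcal H_\tau^d$ is $\mathcal F^*$.*

*(b) If $\tau<1$, some minimizers are not equivalent to $f^*$. If $\tau\ge\sqrt2$, no element of $\mathcal H_\tau^d$ is equivalent to $f^*$.*

*(c) If $1\le\tau<\sqrt2$, the least norm minimizers on $N$ independent samples from $\mathcal D$ converge to $\mathcal F^*$ almost surely as $N\to\infty$. The convergence is in RKHS norm, hence uniform on $\mathbb R^m$.*

## 5 Algorithm

A level set augmentation is obtained by adding noise and removing the part of it that would change the target. No pre-image problem arises.

> **Algorithm 1: Level Set Augmentation**
>
> **Input:** data $x_j$, target values $F$, radius $\delta$, a point $x$, and a smooth cutoff $\chi:\mathbb R^m\to[0,1]$ that equals one near the data and has compact support in the regular set.
>
> 1. Set $C=FK^{-1}$ and $J(y)=\sum_j c_j\,\kappa(y,x_j)(x_j-y)^\top$.
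> 2. Set $\Pi(y)=I-J(y)^\top(J(y)J(y)^\top)^{-1}J(y)$.
> 3. Draw $g$ uniformly from the ball of radius $\delta$ in $\mathbb R^m$.
> 4. Solve $\dot y=\chi(y)\Pi(y)g$ with $y(0)=x$, and return $T_g(x)=y(1)$.

**Correctness.** Since $J=Df^*$, the flow preserves $f^*$. Its speed is at most $\delta$. The derivative of $g\mapsto T_g(x_j)$ at $g=0$ is $\Pi(x_j)$, which maps onto the tangent space of the level set. Hence Definition 4.2 holds.

## 6 Examples

**An Exceptional Target.** If $f_1^*=\kappa(\cdot,x_1)$, then $(f_1^*)^\alpha\in\mathcal H$ for all $0<\alpha<2$. No target-preserving augmentation distinguishes these functions by their invariance. By Theorem 4.1, this is the only kind of exception for generic data.

**Non-Generic Data.** The target $f^*(x)=e^{-\|x\|^2/2}\cosh^2(e_1^\top x/2)$ has the collinear centers $0,\pm e_1$ and satisfies Condition 3.2. Its square root is a sum of two wider Gaussians and lies in $\mathcal H$. Thus Theorem 4.1 needs some condition on the data.

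**Other Kernels.** The RKHS of the Laplace kernel on $\mathbb R^m$ is a Sobolev space closed under products. It contains all powers of its elements, so rigidity fails there.

## 7 Discussion

**The Role of Augmentations.** For the Gaussian kernel, projections and views lead to the same object. By Theorem 4.3(c), invariance to small views produces the projected features of Feigin et al. (2024). They showed that useful augmentations may be far from the data. Theorem 4.6 shows that, under Conditions 3.1 and 3.2, the same targets can be learned from augmented data with exactly the original distribution.

**The Impact of Architecture.** One augmentation serves every bandwidth in $[1,\sqrt2)$. As the bandwidth decreases, the ambiguity grows in steps: polynomials of degree $k$ appear when $\tau$ falls below $\sqrt{2/k}$. The matched bandwidth $\tau=1$ is the endpoint at which squares are just excluded.

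**Extension to Neural Networks.** Feigin et al. (2024) leave open when the target is the only minimizer for a finite network with trainable features. Theorem 4.6(a) makes no least norm selection, so it passes to every subclass of $\mathcal H^d$ containing $\mathcal F^*$. One such class is that of the networks $x\mapsto\sum_{j\le k}\Theta_j\kappa(x,\theta_j)$, of any width $k\ge n$, with both weights and centers trained.

**Limitations.** Our results concern exact minimizers and rely on analytic continuation. We prove no rates, and we expect recovery from very small views to be badly conditioned. We do not claim that Condition 3.3 or the margins $d+2$ and $d+3$ are optimal. Barlow Twins is not covered, because its unnormalized loss can vanish without invariance.

## Appendix A. Proofs of Statements in Section 3

**Genericity.** The edge vectors of a forest can be prescribed freely, so Condition 3.1 fails only on a proper algebraic set.

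For Condition 3.3, write $Df^*(x_l)=CM_l$, where $M_l$ has rows $K_{jl}(x_j-x_l)^\top$ and rank $\min(n-1,m)\ge d$. The vectors $c_1,\dots,c_n,f^*(x_l)$ are the images under $C$ of $e_1,\dots,e_n,Ke_l$. Any $d$ of the latter are independent, because $K$ has positive entries. Finally, $\operatorname{cov}(F)$ can have rank $d$ because $n>d$. Each requirement thus holds on a nonempty Zariski open set of $C$, equivalently of $F$.

If any $d$ columns of $C$ are independent, a nonzero vector in its row space has at least $n-d+1\ge2$ nonzero entries. This gives Condition 3.2.

**Proof of Lemma 3.4.** Clearly $L_{\rm VIC}\ge0$, with equality exactly when $Z=Z'$ is white. The corresponding statement for SCL appears in Feigin et al. (2024), and we give an independent proof. Let $B=Z^\top Z'/n$ and let $P$ be the orthogonal projection onto its range. Expanding the squares gives
$$L_{\rm SCL}=-\operatorname{rank}B+\|B-P\|_F^2+\tfrac1{2n^2}\sum_j\|z_jz_j^\top-z_j'z_j'^\top\|_F^2\ \ge\ -d .$$
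Equality means that $B$ is an orthogonal projection of rank $d$ and $z_j'=\pm z_j$. Since then $B_{jj}\ge0$, this is equivalent to $Z=Z'$ and $ZZ^\top=nI$.

The independent copies $f(T_jx_j)$ and $f(T_j'x_j)$ agree almost surely exactly when they are almost surely constant. By continuity, this means that $f$ is constant on the views of $x_j$. ∎

## Appendix B. Proof of Theorem 4.1 (Rigidity)

**Notation and Standard Facts.** On $\mathbb C^m$ the product $z\cdot z'$ is bilinear and $\|z\|$ is the Hermitian norm. Put $q(z)=z\cdot z$ and $\psi_j(z)=-q(z-x_j)/2$. Then $f^*=\sum_jc_je^{\psi_j}$, and
$$\psi_j(z)-\psi_l(z)=(x_j-x_l)\cdot z+\text{const}.\tag{1}$$
The letters $M$ and $c$ denote positive constants that may change from line to line.

We use the following facts on analytic sets (Chirka, 1989).

- Imposing $k$ holomorphic equations on an irreducible set of dimension $p$ leaves components of dimension at least $p-k$.
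- An irreducible analytic subset of $\mathbb C^m$ of positive dimension is unbounded. The maximum principle and the identity theorem hold on it.
- The irreducible components are the closures of the connected components of the smooth locus.

We also use two theorems in one variable (Titchmarsh, 1939, §5.6), for holomorphic functions continuous up to the boundary.

- *Phragmén–Lindelöf.* On a domain inside a sector of opening less than $\pi/2$, a function of growth $O(e^{M|s|^2})$ is bounded by its supremum on the boundary.
- *Lindelöf.* If a bounded function on a quadrant has limits at infinity along both edges, the two limits are equal.

**Lemma B.1.** *Every $h\in\mathcal H_\tau$ extends to an entire function, and $h(z)e^{-\|\operatorname{Im}z\|^2/\tau^2}$ is bounded and tends to zero as $\|z\|\to\infty$. For $0<\alpha<2/\tau^2$, all translates of $e^{-\alpha\|x\|^2/2}$ lie in $\mathcal H_\tau$.*

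*Proof.* Membership in $\mathcal H_\tau$ means that $h(x)=\int u(\omega)e^{-\tau^2\|\omega\|^2/4}e^{i\omega\cdot x}d\omega$ with $u\in L^2$. The second claim follows, since the Fourier transform of that Gaussian is a multiple of $e^{-\|\omega\|^2/2\alpha}$. The integral is entire in $x$, and completing the square gives
$$h(x+iy)e^{-\|y\|^2/\tau^2}=\int u(\omega)\,e^{-\tau^2\|\omega+2y/\tau^2\|^2/4}\,e^{i\omega\cdot x}d\omega .$$
This is at most $M\|u\|_2$ in modulus. It tends to zero at infinity when $u$ is smooth with compact support, and so for all $u$ by density. ∎

We say that a sequence $(z_k)$ *escapes in direction $v$* if $\|z_k\|\to\infty$ and $\operatorname{Re}z_k/\|z_k\|\to v\ne0$. By (1), such a sequence obeys the following rule.

> **Tie rule.** If $u\ne0$ and $\sum_ju_je^{\psi_j(z_k)}=0$ for all $k$, then the maximum of $v\cdot x_j$ over $\{j:u_j\ne0\}$ is attained at least twice.

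Indeed, a unique maximizer would eventually dominate the sum.

**Lemma B.2.** *Every irreducible analytic set $Y\subset\mathbb C^m$ of dimension at least $m-d$ contains a sequence escaping in a direction $v$ that is not orthogonal to any $d+1$ linearly independent differences $x_j-x_l$ simultaneously.*

*Proof.* The excluded directions form finitely many subspaces of dimension $m-d-1$. Choose a real linear map $\pi:\mathbb R^m\to\mathbb R^{m-d-1}$ that is injective on each of them. Fix $z_0\in Y$. The set $Y\cap\{\pi z=\pi z_0\}$ has a component $Y'$ of positive dimension.

If $|e^{q}|$ tended to zero at infinity on $Y'$, it would attain its maximum and be a nonzero constant. This is impossible, as $Y'$ is unbounded. So there are $z_k\in Y'$ with $\|z_k\|\to\infty$ and
$$\|\operatorname{Re}z_k\|^2-\|\operatorname{Im}z_k\|^2=\operatorname{Re}q(z_k)\ge-M.$$
A subsequence escapes in a direction $v\neq0$. Since $\pi v=0$, this direction is not excluded. ∎

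**Lemma B.3.** *Assume Conditions 3.1 and 3.2. After replacing $f^*$ by $Af^*$ for a real invertible $A$, there are $\gamma_1,\dots,\gamma_d\ge0$, numbers $r,s_0>0$, and a map $z(s,b)\in\mathbb C^m$, holomorphic near $\{\operatorname{Re}s\ge s_0\}\times\{b\in\mathbb C^d:\|b\|_\infty\le r\}$, such that*
$$f^*(z(s,b))=\Lambda(s)b,\qquad\Lambda(s)=\operatorname{diag}\big(e^{-s^2/2+\gamma_ks}\big).\tag{2}$$
*For every $h\in\mathcal H_\tau$, the functions $h_s(b)=h(z(s,b))$ satisfy*
$$\sup_{\|b\|_\infty\le r}|h_s(b)|\le\epsilon(s)\,e^{(\operatorname{Im}s)^2/\tau^2},\tag{3}$$
*where $\epsilon$ is bounded and tends to zero as $|s|\to\infty$.*

*Proof.* We first choose a direction. Take $u\in\ker C$ with no zero entry. The system $\sum_jc_ju_je^{\psi_j(z)-\psi_j(0)}=0$ has the solution $z=0$, so its zero set has a component of dimension at least $m-d$. Let $v$ be the direction given by Lemma B.2, normalized to unit length. By the tie rule, $v\cdot x_j$ attains its maximum at least twice on the support of each nonzero vector in the row space of $C$.

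Order the columns by decreasing $v\cdot x_j$ and bring $C$ to reduced row echelon form. In row $k$, the maximum $\gamma_k$ is attained at the pivot $j_k$ and at a non-pivot index $l_k$. The edges $\{j_k,l_k\}$ form a forest, since each $j_k$ is a leaf. So the vectors $x_{j_k}-x_{l_k}$ span a $d$-dimensional space $E\perp v$.

No row has a third maximizer $l'$. Otherwise add the edge $\{j_k,l'\}$. The result is still a forest, because a cycle would need two pivots of degree two. It has $d+1\le m$ edges, all orthogonal to $v$, which contradicts Condition 3.1 and the choice of $v$.

Real translations preserve $\mathcal H_\tau$, so we may translate the data along $v$ to make all $\gamma_k\ge0$. For $w\in E\otimes\mathbb C$ we have $f^*(w+sv)=\Lambda(s)G_s(w)$, where
$$G_s(w)_k=\sum_jC_{kj}\,e^{s(v\cdot x_j-\gamma_k)}e^{\psi_j(w)} .$$
As $\operatorname{Re}s\to\infty$, this converges to
$$G_\infty(w)_k=C_{kj_k}e^{\psi_{j_k}(w)}+C_{kl_k}e^{\psi_{l_k}(w)},$$
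together with its derivatives, locally uniformly in $w$ and uniformly in $\operatorname{Im}s$. The $d$ functions $\psi_{j_k}-\psi_{l_k}$ are affine coordinates on $E\otimes\mathbb C$. Hence $G_\infty$ has a zero $w_0$ with $DG_\infty(w_0)$ invertible.

For $\operatorname{Re}s$ large and $b$ small, the map $w\mapsto w-DG_\infty(w_0)^{-1}(G_s(w)-b)$ is a $\frac12$-contraction of a fixed small ball around $w_0$. Its fixed point $w(s,b)$ is bounded and holomorphic. Then $z(s,b)=w(s,b)+sv$ satisfies (2). Because $v\perp E$, we have $\|\operatorname{Im}z(s,b)\|^2=(\operatorname{Im}s)^2+O(1)$ and $\|z(s,b)\|\ge|s|$. Lemma B.1 now gives (3). ∎

**Proof of Theorem 4.1.** Suppose Condition 3.2 fails at $x_j$. The powers $\kappa(\cdot,x_j)^\alpha$ with $0<\alpha<2/\tau^2$ are then linearly independent elements of $\mathcal I_\tau$.

Now assume Condition 3.2. A product of $k$ coordinates of $f^*$ is a combination of translates of $e^{-k\|x\|^2/2}$. By Lemma B.1, the stated polynomials lie in $\mathcal I_\tau$.

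Conversely, let $h\in\mathcal I_\tau$. The $(d+1)$-minors of the Jacobian of $(h,f^*)$ are entire and vanish on $\mathbb R^m$, hence on $\mathbb C^m$. Differentiating (2) in $b$ shows that every $z(s,b)$ is regular. So $Dh$ vanishes on $\ker Df^*$ at these points.

For fixed small $a$, the curve $s\mapsto z(s,\Lambda(s)^{-1}a)$ stays in $\{f^*=a\}$, so $h$ is locally constant along it. Thus the germ of $a\mapsto h_s(\Lambda(s)^{-1}a)$ at $a=0$ does not depend on $s$. Write it as $g(a)=\sum_\beta p_\beta a^\beta$. Cauchy's estimate for $h_s$, together with (3) and $\gamma_k\ge0$, gives for $s=\alpha+it$
$$|p_\beta|\,e^{|\beta|(t^2-\alpha^2)/2}\le r^{-|\beta|}\epsilon(s)\,e^{t^2/\tau^2}.$$
Taking $\alpha=s_0$ and $t\to\infty$ gives $p_\beta=0$ for $|\beta|\ge2/\tau^2$. Taking $t=0$ and $\alpha\to\infty$ gives $p_0=0$.

Near the regular point $z(s_0,0)$, the function $h$ is constant on the local fibers of $f^*$, so $h=g\circ f^*$ there. Since $g$ is a polynomial, this identity holds on $\mathbb C^m$. Taking real parts on $\mathbb R^m$ makes the coefficients real. ∎

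## Appendix C. Irreducibility of the Complex Level Sets

**Proposition C.1.** *Let $d+3\le\min(n,m)$ and assume Condition 3.1. If any $d$ of the vectors $c_1,\dots,c_n,a$ are linearly independent, then $V=\{z\in\mathbb C^m:f^*(z)=a\}$ is irreducible.*

*Proof.* We show that every component reaches a region where only $d$ or $d+1$ Gaussians matter. Claim 1 removes the other Gaussians there, and Claims 2–4 connect all these regions.

**Faces.** A vector $v\ne0$ *exposes* the set $S$ of maximizers of $j\mapsto v\cdot x_j$, and we call $S$ a *face*. If $n\le m$, every nonempty subset is a face. Otherwise the faces are the vertex sets of the proper faces of a simplicial $m$-polytope. Its facets are connected through ridges, which have $m-1\ge d+1$ vertices. In both cases:

> (∗) Every face of size $d$ lies in a face of size $d+1$. Any two faces of size $d+1$ are linked by a chain of such faces in which neighbors share a face of size $d$.

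**Coordinates.** Fix a face $S$ of size $d$ or $d+1$. Let $N_S\subset\mathbb R^m$ be the normal space to the affine hull of $\{x_j\}_{j\in S}$. Then $\dim N_S\ge m-d\ge3$. Write $z=w+\zeta$, with $w$ in the complexified affine hull and $\zeta\in N_S\otimes\mathbb C$. Put $\omega=q(\zeta)$ and $\xi=\operatorname{Re}\zeta$.

For $j\in S$ we have $\psi_j=-(q(w-x_j)+\omega)/2$. By (1), the map $(w,\omega)\mapsto\psi_S=(\psi_j)_{j\in S}$ is a homeomorphism onto $\mathbb C^S$. Given $\psi\in\mathbb C^S$ and $\xi\in N_S\setminus\{0\}$, the points *above* the pair $(\psi,\xi)$, meaning those with these coordinates, are given by
$$\operatorname{Im}\zeta=\frac{\operatorname{Im}\omega}{2\|\xi\|^2}\,\xi+\rho\,e,\qquad\rho^2=\|\xi\|^2-\operatorname{Re}\omega-\frac{(\operatorname{Im}\omega)^2}{4\|\xi\|^2},\tag{4}$$
where $e\in N_S$ is a unit vector orthogonal to $\xi$. Such points exist when $\rho^2\ge0$, and $\rho^2$ increases with $\|\xi\|$. The possible $e$ form a connected sphere. So every path of pairs with $\rho^2\ge0$ lifts to a path in $\mathbb C^m$, with any prescribed endpoints above its ends.

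Define
$$D_S(z)=\min_{j\in S,\ l\notin S}(x_j-x_l)\cdot\operatorname{Re}z .$$
This function is Lipschitz, positively homogeneous and superadditive. Call $z$ *$R$-deep* if $\|\xi\|>R$ and $D_S(z)>R+\|z\|^{1/2}$. There is a constant $L$ such that the closed unit ball around an $(R+L)$-deep point consists of $R$-deep points.

**Claim 1.** *For some $R_1$ there is a continuous map $\Theta_S$ on the $R_1$-deep points that moves them by at most one and satisfies $f^*\circ\Theta_S=\sum_{j\in S}c_je^{\psi_j}$. Its image consists of regular points and contains all $(R_1+L)$-deep points.*

For $l\notin S$ write $c_l=\sum_{j\in S}\beta_{lj}c_j$, and put
$$\eta_j=\log\Big(1+\sum_{l\notin S}\beta_{lj}e^{\psi_l-\psi_j}\Big).$$
For large $R$, this is defined on the $R$-deep points. There $\eta$ and $D\eta$ are $O(e^{-R-\|z\|^{1/2}})$, and $f^*=\sum_{j\in S}c_je^{\psi_j+\eta_j}$.

At these points $D\psi_S$ has a right inverse of norm $O(1+\|z\|)$. To see this, first adjust the differences (1) by moving $w$, and then adjust $\omega$ by moving $\zeta$ along $\bar\zeta$, using $\zeta\cdot\bar\zeta=\|\zeta\|^2\ge1$. For large $R$, the same bound holds for $D(\psi_S+t\eta)$ with $0\le t\le1$. In particular, all $R$-deep points are regular.

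With $^+$ denoting the pseudoinverse, consider
$$\dot z=-\big(D(\psi_S+t\eta)(z)\big)^+\eta(z),\qquad0\le t\le1 .$$
This smooth equation conserves $\psi_S(z)+t\eta(z)$, and its speed is at most one when $R$ is large. Let $R_1=R+L$ and let $\Theta_S$ be the time-one map. Running the equation backward proves the statement about the image.

**Rays.** Call a pair $(\psi,\xi)$ *good* if there are points above it and they are $R_1$-deep. By (4), depth does not depend on $e$. We record one criterion.

> (∗∗) If $\psi$ stays in a compact set, $\|\xi\|\le Mt$ and $D_S(\xi)\ge ct^{3/4}$, then $(\psi,\xi)$ is good for all large $t$.

Indeed $\|\xi\|\to\infty$, so $\rho^2>0$. Moreover $\|z\|=O(t)$ and $D_S(z)\ge ct^{3/4}-O(1)$.

Let $\Gamma_S=\{\psi\in\mathbb C^S:\sum_{j\in S}c_je^{\psi_j}=a\}$. If $(\psi,\xi)$ is good and $\psi\in\Gamma_S$, then $\Theta_S$ maps the points above it to a connected set of smooth points of $V$. The pair thus determines a component of $V$. By path lifting, this component is constant along paths of such pairs.

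An *$S$-ray* is a family of good pairs $(\psi,\xi+tv)$, $t\ge0$, where $\psi\in\Gamma_S$ and $v$ exposes $S$. Each ray determines one component. By (∗∗), $S$-rays exist whenever $\Gamma_S\ne\emptyset$.

**Claim 2.** *Suppose $(z_k)\subset V$ escapes in a direction $v$ that exposes $S$. Then for large $k$, the point $z_k$ is regular and lies in the component of an $S$-ray.*

We have $v\in N_S$ and $D_S(v)>0$, so $z_k$ is eventually $(R_1+L)$-deep. Write $z_k=\Theta_S(y_k)$, where $y_k$ lies above $(\psi^k,\xi_k)$. Then $\psi^k\in\Gamma_S$ and $\xi_k/\|z_k\|\to v$. For large $k$ we have $\xi_k\cdot v>0$. So $\|\xi_k+tv\|$ increases with $t\ge0$, and there are points $y$ above $(\psi^k,\xi_k+tv)$. They satisfy
$$\operatorname{Re}y=\operatorname{Re}y_k+tv,\qquad\|\operatorname{Im}y\|^2=\|\operatorname{Im}y_k\|^2+\|\xi_k+tv\|^2-\|\xi_k\|^2 .$$
Hence $\|y\|\le M(\|z_k\|+t)$ and $D_S(y)\ge c(\|z_k\|+t)$, with constants independent of $k$ and $t$. For large $k$, all these pairs are good.

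**Claim 3.** *If $|S|=d+1$, then $S$-rays exist, and all determine the same component $V_S$.*

The solutions of $\sum_{j\in S}c_ju_j=a$ form a complex line. No coordinate $u_j$ is constant on it, since any $d$ of the $c_j$ are independent. No two coordinates vanish together, since $a$ is not in the span of $d-1$ of the $c_j$.

Remove the $d+1$ points at which a coordinate vanishes. Then $\Gamma_S$ covers the punctured line, with fibers that are cosets of $(2\pi i\mathbb Z)^S$. A loop around the $j$-th puncture adds $2\pi i$ to $\psi_j$ alone. So $\Gamma_S$ is nonempty and path connected.

Given rays $(\psi,\xi+tv)$ and $(\psi',\xi'+tv')$, join $\psi$ to $\psi'$ by a fixed path in $\Gamma_S$, and join $\xi+tv$ to $\xi'+tv'$ by a segment. For large $t$ we have $D_S\ge ct$ on the segment, by concavity. So the resulting path is good by (∗∗).

**Claim 4.** *If $S'\subset S$ are faces of sizes $d$ and $d+1$, then $S'$-rays exist, and each determines $V_S$.*

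The solution of $\sum_{j\in S'}c_ju_j=a$ has no zero entry, so $\Gamma_{S'}\ne\emptyset$. Take an $S'$-ray $(\psi,\xi+tv')$, and let $v$ expose $S$. Then $v\in N_{S'}$ and $D_{S'}(v)=0$. By superadditivity and (∗∗), for large $t$ the pairs
$$(\psi,\ \xi+t^{3/4}v'+\theta tv),\qquad0\le\theta\le1,$$
are good for $S'$. They therefore determine the component of the ray.

Apply $\Theta_{S'}$ to points above the pairs with $\theta=1$, and let $t\to\infty$ through the integers. By (4), the resulting sequence in $V$ escapes in direction $v/(\sqrt2\|v\|)$, which exposes $S$. By Claims 2 and 3, the component of the ray is $V_S$.

**Conclusion.** By (∗) and Claims 3 and 4, all rays determine one component. Let $Y$ be any component of $V$. It has dimension at least $m-d$. Take the sequence given by Lemma B.2, and let $S$ be the face exposed by its direction. That lemma and Condition 3.1 give $|S|\le d+1$.

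If $|S|<d$, some linear functional $\ell$ vanishes on $a$ and on all but exactly one of the $c_j$ with $j\in S$. Then $\sum_j\ell(c_j)e^{\psi_j}=0$ on $V$, which contradicts the tie rule. So $|S|\in\{d,d+1\}$. By Claim 2, $Y$ shares a smooth point of $V$ with the component of the rays, and therefore equals it. ∎

## Appendix D. Proofs of the Results on Augmentations

### D.1 Proof of Theorem 4.3

**Proposition D.1.** *Let $d+3\le\min(n,m)$, assume Condition 3.1, and let $y_1,\dots,y_N$ be admissible. Suppose $h\in\mathcal H$ is constant near each $y_l$ on the real level set of $f^*$ through $y_l$. Then there is $\ell\in\mathbb R^d$ with $h(y_l)=\ell^\top f^*(y_l)$ for all $l$.*

*Proof.* Admissibility implies Condition 3.2, and the statement is unchanged when $f^*$ is replaced by $Af^*$. So we may use Lemma B.3. Put $a_l=f^*(y_l)$ and $u_l=h(y_l)$.

Near $y_l$, the complex level set is the graph of a holomorphic function that is real on real arguments. Since $h=u_l$ on the real points of this graph, $h=u_l$ on the graph. By Proposition C.1, $h=u_l$ on the whole complex level set. By (2), we get $h_s(\Lambda(s)^{-1}a_l)=u_l$ whenever the left side is defined.

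Write $s=\alpha+it$ with $\alpha\ge s_0$ and $t\ge0$. We have $\|\Lambda(s)^{-1}a_l\|_\infty\le Me^{(\alpha^2-t^2)/2}$. This is at most $r/2$ when $t^2\ge\alpha^2+M_0$, for a suitable constant $M_0$. In that region, Taylor's formula and (3) give
$$\big|u_l-h_s(0)-Dh_s(0)\Lambda(s)^{-1}a_l\big|\le M\epsilon(s)e^{t^2}e^{\alpha^2-t^2}=M\epsilon(s)e^{\alpha^2}.$$

It suffices to show that every real relation $\sum_lk_la_l=0$ forces $\beta:=\sum_lk_lu_l$ to vanish. Summing the last display with weights $k_l$ removes the linear term:
$$\Big|\beta-h_s(0)\sum_lk_l\Big|\le M\epsilon(s)e^{\alpha^2}\qquad\text{for }t^2\ge\alpha^2+M_0 .\tag{5}$$
If $\sum_lk_l=0$, taking $\alpha=s_0$ and $t\to\infty$ gives $\beta=0$.

Otherwise normalize so that $\sum_lk_l=1$, and put $H(s)=h_s(0)$. By (5), $H\to\beta$ along the vertical edge of the quadrant $\{\alpha\ge s_0,\ t\ge0\}$. By (3), $H\to0$ along its real edge. Together, (3) and (5) give
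$$|H(s)|\le M_1e^{\min(\alpha^2,t^2)}$$
on the quadrant, for some constant $M_1$.

For $0<\theta<\frac12$, the function $H(s)e^{i\theta s^2}$ has modulus at most $M_1e^{\min(\alpha^2,t^2)-2\theta\alpha t}$. This is at most $M_1$ where $t\le2\theta\alpha$ or $\alpha\le2\theta t$, and at most $M_1e^{s_0^2}$ where $\alpha=s_0$. The remaining region lies in a sector of opening less than $\pi/2$. By Phragmén–Lindelöf, the bound $M_1e^{s_0^2}$ holds there too. Letting $\theta\to0$ shows that $H$ is bounded on the quadrant. Lindelöf's theorem now gives $\beta=0$. ∎

**Proof of Theorem 4.3.** Let $\mathcal J\subset\mathcal H$ be the space of functions that are constant on the views of each $x_j$. It contains the coordinates of $f^*$, so the elements of $\mathcal F^*$ attain the bound of Lemma 3.4. The minimizers are therefore exactly the white elements of $\mathcal J^d$.

By Proposition D.1, each $h\in\mathcal J$ has the form $\ell^\top f^*+h_0$, where $h_0$ vanishes on the data. Such an $h_0$ is orthogonal to every $\phi(x_j)$, and hence to the coordinates of $f^*$.

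A minimizer is thus of the form $f=Af^*+f_0$, with $f_0=0$ on the data and $\|f\|^2=\|Af^*\|^2+\|f_0\|^2$. Whiteness gives $Af^*\in\mathcal F^*$, which proves (a). Since all elements of $\mathcal F^*$ have the same norm, (b) follows.

For (c), note that $T_{\mathcal H}\phi(x_j)\in\mathcal J$. The difference $\phi(x_j)-T_{\mathcal H}\phi(x_j)$ is orthogonal to the coordinates of $f^*$ and to every $h_0$, hence to $\mathcal J$. ∎

### D.2 Proof of Corollary 4.4

Call the points $y_1,\dots,y_N$ and the values $a_1,\dots,a_N$. After adding a constant, all $a_l$ are nonzero.

The values and first derivatives at the $y_l$ are linearly independent functionals on the span of the $\kappa(\cdot,x)$. Otherwise a nonzero distribution with finite support would have zero convolution with a Gaussian, which the Fourier transform rules out. So some finite set of centers can interpolate arbitrary values and gradients at the $y_l$. This property survives small perturbations of the centers.

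Take $d+1$ perturbed copies of this set whose union satisfies Condition 3.1. The union has more than $d+3$ points. Let $\mathcal A$ be the affine space of coefficient matrices $C$ on these centers for which $f^*(y_l)=a_l$ for all $l$.

Any $d$ columns of $C$ miss one of the copies. Within $\mathcal A$ we can therefore prescribe those columns, and all the Jacobians $Df^*(y_l)$, freely. So each of the finitely many admissibility requirements holds on a nonempty Zariski open subset of $\mathcal A$. Choose $C\in\mathcal A$ satisfying all of them.

Apply the flow of Algorithm 1 to this $f^*$, with $\chi=1$ near the $y_l$. The function $Wf^*$ attains the bound of Lemma 3.4, so every minimizer $f$ does. Proposition D.1 gives $f(y_l)=Aa_l$ for all $l$, and $A$ is invertible because $f$ is white. ∎

### D.3 Proof of Proposition 4.5

Let $\Sigma$ be the covariance operator and define $\mathcal J$ as above. Functions in $\mathcal H$ interpolate arbitrary values on finite sets, and $n>d$, so the minimal loss is zero. A least norm minimizer $f$ thus minimizes $\|f\|^2$ over $\mathcal J^d$ subject to $\langle f_k,\Sigma f_{k'}\rangle=\delta_{kk'}$.

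These constraints are nondegenerate, since their derivative in the direction $Bf$ is $B+B^\top$. So there is a matrix of Lagrange multipliers $G$ with
$$f_k-\sum_{k'}G_{kk'}\Sigma f_{k'}\in\mathcal J^\perp .\tag{6}$$
Pairing with the coordinates of $f$ shows that $G$ is their Gram matrix, which is invertible.

If $f$ is equivalent to $f^*$, then $f=Af^*$, since both vanish at infinity. The vector in (6) then lies in the span of the $\phi(x_j)$. The space $\mathcal J^\perp$ is spanned by the differences $\phi(y)-\phi(x_j)$, where $y\ne x_j$ is a view of $x_j$. These $y$ are distinct and are not data points. So the two spans meet only in zero, and the vector in (6) vanishes. Hence the self-adjoint operator $\Sigma$ preserves the span of the $f_k$. ∎

### D.4 Proof of Theorem 4.6

**Construction.** By Lemma B.3, $f^*$ has a complex regular point. By analyticity, it has a regular point $y_0\in U$. Choose smooth local coordinates $(f^*-f^*(y_0),t_1,\dots,t_p)$ centered at $y_0$, where $p=m-d\ge2$. Replace $t_p$ by the integral of the density along $t_p$. In the new coordinates, $\mathcal D$ is Lebesgue measure. We work in these coordinates.

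For large integers $j$, choose points $y_j=3^{-j}\theta_j$ with $\|\theta_j\|=1$, and indices $k_j\in\{2,\dots,p\}$. Arrange that for each $k$, every unit vector is a limit point of the $\theta_j$ with $k_j=k$. The balls $B_j$ of radius $3^{-j}/4$ around the $y_j$ are disjoint.

On $B_j$, let $T$ rotate around $y_j$ in the $(t_1,t_{k_j})$-plane. The angle is a smooth function of the distance to $y_j$, equal to some $\varepsilon_j\in(0,1)$ near the center and to zero near the boundary. Elsewhere, let $T$ be the identity.

Each sphere around $y_j$ is rotated rigidly, so $T$ preserves $\mathcal D$. It preserves $f^*$ because only the $t$-coordinates move. If the angles decrease fast enough, then $T$ and $T^{-1}$ are smooth, and $T$ moves no point by more than $\delta$ in the original coordinates.

**Claim.** *A function $h\in\mathcal H_\tau$ satisfies $h\circ T=h$ if and only if $h\in\mathcal I_\tau$.*

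Polynomials in $f^*$ are invariant, which gives one direction by Theorem 4.1. For the other, differentiate $h\circ T=h$ at the fixed point $y_j$. This gives $\partial_{t_1}h(y_j)=\partial_{t_{k_j}}h(y_j)=0$.

Each $\partial_{t_k}h$ thus vanishes on a sequence that approaches $y_0$ from all directions. Its Taylor series at $y_0$ is zero, since the lowest nonzero homogeneous term would vanish on the unit sphere.

In our coordinates, every $(d+1)$-minor of the Jacobian of $(h,f^*)$ is zero or $\pm\partial_{t_k}h$. By the chain rule, the minors in the original coordinates also vanish to infinite order at $y_0$. They are analytic, so they vanish identically. This proves the claim.

**Parts (a) and (b).** Both views have law $\mathcal D$. The population loss therefore attains its lower bound exactly when $f$ is white and $f\circ T=f$ almost everywhere. The density is positive on $U$ and $T$ is the identity outside $U$, so the second requirement means $f\circ T=f$ everywhere. By the claim, this means $f\in\mathcal I_\tau^d$. Since $f^*(U)$ has nonempty interior, $W$ exists.

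Theorem 4.1 now gives (a). If $\tau<1$, whitening $((f_1^*)^2,f_2^*,\dots,f_d^*)$ gives a minimizer that is not equivalent to $f^*$. If $\tau\ge\sqrt2$, a function equivalent to $f^*$ would have its coordinates in $\mathcal I_\tau=\{0\}$, which is impossible.

**Part (c).** Almost surely, the samples are dense in $U$, and the empirical moment operators $\Sigma_N$ on $\mathcal H_\tau$ converge in Hilbert–Schmidt norm to the population operator $\Sigma$. For large $N$, the empirically whitened target $W_Nf^*$ attains the bound of Lemma 3.4, and $W_N\to W$. The set of minimizers is weakly closed, so least norm minimizers $f^N$ exist. Any choice of them satisfies $\limsup\|f^N\|\le\|Wf^*\|$.

Let $f$ be the weak limit of a subsequence. Then $f\circ T=f$ at every sample, and so everywhere. Since $\Sigma$ is compact and $\Sigma_N\to\Sigma$, the limit $f$ is white. By (a), $f\in\mathcal F^*$, so $\|f\|=\|Wf^*\|$. Weak convergence together with $\limsup\|f^N\|\le\|f\|$ implies convergence in norm. Every subsequence has such a further subsequence, so the distance from $f^N$ to $\mathcal F^*$ tends to zero. ∎
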